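# A short complexity analysis of a predictor-corrector interior-point algorithm for sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the complexity theorem of Darvay, Illés and Rigó for their predictor-corrector (PC) interior-point algorithm (IPA) for *linear complementarity problems* (LCPs) with $P_*(\kappa)$-matrices. The search directions come from an *algebraic equivalent transformation* (AET) with the function $\varphi(t)=t^2$. We keep the algorithm, its parameters and its assumption of a strictly feasible, well-centred starting point. One estimate for a short Newton step serves for both the corrector and the predictor. It shows that at most $\left\lceil 8(1+4\kappa)\sqrt n\,\log\frac{17n\mu^0}{16\epsilon}\right\rceil$ iterations reduce the complementarity gap from $n\mu^0$ to at most $\epsilon$, for every $0<\epsilon<n\mu^0$. This gives the original bound $O\left((1+4\kappa)\sqrt n\log\frac{3n\mu^0}{4\epsilon}\right)$ whenever its logarithm is positive and bounded away from zero, a proviso that the form of that bound makes necessary.

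*Keywords:* Predictor-corrector interior-point algorithm, $P_*(\kappa)$-linear complementarity problem, algebraic equivalent transformation, iteration complexity

*MSC:* 90C51, 90C33

## 1. Introduction

Linear complementarity problems provide a common model for linear programming, convex quadratic programming and several equilibrium problems [1]. Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the task is to find $\mathbf x,\mathbf s\in\mathbb R^n$ with

$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x\mathbf s=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0. \tag{LCP}$$

Products, quotients, powers and inequalities of vectors are understood componentwise, $\mathbf e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. The set of strictly feasible points is

$$\mathcal F^+:=\{(\mathbf x,\mathbf s): -M\mathbf x+\mathbf s=\mathbf q,\ \mathbf x>\mathbf 0,\ \mathbf s>\mathbf 0\}.$$

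Kojima et al. [9] developed the theory of IPAs for $P_*(\kappa)$-LCPs, and Miao [13] carried the PC IPA of Mizuno, Todd and Ye [14] over to this class. The AET technique of Darvay [2] produces further search directions by rewriting the centering equation before Newton's method is applied. PC IPAs of this kind were studied by Kheirfam [7] and by Darvay et al. [3].

Darvay and Takács [5] introduced a second type of AET for linear optimization and used it with $\varphi(t)=t^2$. Zhang et al. [16] extended their method to $P_*(\kappa)$-LCPs. Darvay, Illés and Rigó [4] built a PC IPA on this direction, and its complexity bound [4, Theorem 4.12] is our subject. The proof in [4] passes through eleven auxiliary statements, four of which are quoted from other papers. It also needs a composite inequality in $n$ and $\kappa$, whose verification is left to the reader [4, Subsection 4.4].

Later work streamlined the analysis of related algorithms. Illés, Rigó and Török [6] treated short-step IPAs for a whole class of AET functions by means of pointwise conditions on the direction. Lee and Yun [10] extended this treatment to infeasible IPAs. Ma, Végh and Vladu [12, Theorem 4.2] gave a simple proof of a bound of the same order for a method with one modified Newton step per iteration, and went on to improve the dependence on $\kappa$. These theorems concern other algorithms than that of [4].

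In this paper we derive the theorem of [4] from two short lemmas, using no outside result. Three observations account for the saving.

1. A predictor step of length $\theta$ is a full step with a rescaled right-hand side. This right-hand side obeys the same norm bound as that of the corrector, so one lemma covers both steps.
2. One inequality gives the solvability of the Newton system, the positivity of the new point and the linearization error. No continuity argument is needed.
3. Within an iteration it is enough to follow the classical measure $\|\mathbf x\mathbf s/\mu-\mathbf e\|$. We never evaluate the algorithm's own proximity measure at the corrected point. This removes the quadratic convergence lemma for that measure, its comparison with a third measure and the composite inequality. The parameter check becomes $\frac12+\frac16+\frac13=1$.

The individual ingredients are known, and our contribution is the shorter argument. Inequality (7) below goes back to Kojima et al. [9, Lemma 3.4]. Deducing positivity from a bound on the relative step is standard, see for example [11, Section 2.2]. The classical measure is that of [13, 14]. Identity (9) belongs to the analysis of this direction in [5], see also [8, equation (17)]. Counterparts of (10) and (11) occur inside the proof of [4, Lemma 4.8]. The two pointwise estimates that we use for the corrector direction are of the type assumed in [6, 10].

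Section 2 fixes the notation and Section 3 states the algorithm. Section 4 contains the whole proof, and Section 5 concludes.

## 2. Linear complementarity problems with $P_*(\kappa)$-matrices

### 2.1. Sufficient matrices

Let $\kappa\ge0$. Following [9], $M$ is called a $P_*(\kappa)$-matrix if

$$\mathbf u^TM\mathbf u\ \ge\ -4\kappa\sum_{i:\,u_i(Mu)_i>0}u_i(Mu)_i\qquad\text{for all }\mathbf u\in\mathbb R^n. \tag{1}$$

The matrices that satisfy (1) for some $\kappa$ are exactly the sufficient matrices [15]. From now on, $M$ is a $P_*(\kappa)$-matrix.

### 2.2. Scaling

For $(\mathbf x,\mathbf s)\in\mathcal F^+$ and $\mu>0$, put

$$\mathbf v=\sqrt{\frac{\mathbf x\mathbf s}{\mu}},\qquad D=\operatorname{diag}\left(\sqrt{\frac{\mathbf x}{\mathbf s}}\right).$$

The scaled Newton system with right-hand side $\mathbf r\in\mathbb R^n$ is

$$-DMD\,\mathbf d_x+\mathbf d_s=\mathbf 0,\qquad \mathbf d_x+\mathbf d_s=\mathbf r. \tag{2}$$

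A solution of (2) determines the search directions

$$\Delta\mathbf x=\frac{\mathbf x\,\mathbf d_x}{\mathbf v}=\sqrt\mu\,D\mathbf d_x,\qquad \Delta\mathbf s=\frac{\mathbf s\,\mathbf d_s}{\mathbf v}=\sqrt\mu\,D^{-1}\mathbf d_s. \tag{3}$$

They satisfy $\Delta\mathbf s=M\Delta\mathbf x$ and $\Delta\mathbf x\,\Delta\mathbf s=\mu\,\mathbf d_x\mathbf d_s$.

### 2.3. Search directions

The central path is described by $\mathbf x\mathbf s=\mu\mathbf e$, or equivalently by $\mathbf v^2=\mathbf v$. Applying $\varphi(t)=t^2$ to both sides of the latter equation and linearizing in $(\mathbf x,\mathbf s)$ leads to (2) with the right-hand side

$$\mathbf p_\varphi=\frac{\mathbf v(\mathbf e-\mathbf v^2)}{2\mathbf v^2-\mathbf e},\qquad\text{where }\mathbf v^2>\tfrac12\mathbf e. \tag{4}$$

This defines the corrector direction of [4]. The predictor direction of [4] has the right-hand side $-\mathbf v/2$.

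## 3. The PC IPA for $P_*(\kappa)$-LCPs

The algorithm uses the proximity measure $\delta(\mathbf x,\mathbf s,\mu):=\frac12\|\mathbf p_\varphi\|$ and the neighbourhood

$$\mathcal N(\tau,\mu):=\left\{(\mathbf x,\mathbf s)\in\mathcal F^+:\ \mathbf v^2>\tfrac12\mathbf e,\ \ \delta(\mathbf x,\mathbf s,\mu)\le\tau\right\}.$$

---

**Algorithm 3.1: PC IPA of Darvay, Illés and Rigó [4]**

*Input:* an accuracy $\epsilon>0$, parameters $\tau>0$ and $0<\theta<1$, and a point $(\mathbf x^0,\mathbf s^0)\in\mathcal N(\tau,\mu^0)$, where $\mu^0=(\mathbf x^0)^T\mathbf s^0/n$.

Set $(\mathbf x,\mathbf s,\mu):=(\mathbf x^0,\mathbf s^0,\mu^0)$. **While** $\mathbf x^T\mathbf s>\epsilon$ **do:**

1. *Corrector step.* Solve (2)–(3) at $(\mathbf x,\mathbf s,\mu)$ with $\mathbf r=\mathbf p_\varphi$, obtaining $(\Delta^c\mathbf x,\Delta^c\mathbf s)$. Set
$$\mathbf x^c:=\mathbf x+\Delta^c\mathbf x,\qquad \mathbf s^c:=\mathbf s+\Delta^c\mathbf s,\qquad \mathbf v^c:=\sqrt{\mathbf x^c\mathbf s^c/\mu}.$$
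2. *Predictor step.* Solve (2)–(3) at $(\mathbf x^c,\mathbf s^c,\mu)$ with $\mathbf r=-\mathbf v^c/2$, obtaining $(\Delta^p\mathbf x,\Delta^p\mathbf s)$. Set
$$\mathbf x^p:=\mathbf x^c+\theta\Delta^p\mathbf x,\qquad \mathbf s^p:=\mathbf s^c+\theta\Delta^p\mathbf s,\qquad \mu^p:=\left(1-\tfrac\theta2\right)\mu.$$
3. *Update.* Set $(\mathbf x,\mathbf s,\mu):=(\mathbf x^p,\mathbf s^p,\mu^p)$.

---

The parameter values of [4] are

$$\tau=\frac1{16(1+4\kappa)},\qquad \theta=\frac1{4(1+4\kappa)\sqrt n}. \tag{5}$$

## 4. Analysis of the PC IPA

Throughout this section we assume only that

$$0<\tau\le\frac1{16(1+2\kappa)},\qquad 0<\theta\le\frac{4\tau}{\sqrt n}. \tag{6}$$

The values (5) satisfy (6). Note that (6) implies $\tau\le\frac1{16}$ and $\theta\le\frac14$.

### 4.1. A technical lemma

The first lemma shows that a short step is strictly feasible and close to its linear model, whatever its right-hand side.

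**Lemma 4.1.** *Let $(\mathbf x,\mathbf s)\in\mathcal F^+$ and $\mu>0$. System (2) has a unique solution for every $\mathbf r$. If $\mathbf v^2>\frac12\mathbf e$ and $\|\mathbf r\|^2\le5\tau^2$, then $(\mathbf x^+,\mathbf s^+):=(\mathbf x+\Delta\mathbf x,\mathbf s+\Delta\mathbf s)$ belongs to $\mathcal F^+$ and*

$$\left\|\frac{\mathbf x^+\mathbf s^+}{\mu}-(\mathbf v^2+\mathbf v\mathbf r)\right\|\le\frac\tau6.$$

**Proof.** Any solution of (2) satisfies $4\mathbf d_x\mathbf d_s\le(\mathbf d_x+\mathbf d_s)^2=\mathbf r^2$. Hence (1) with $\mathbf u=\Delta\mathbf x$ gives $\mathbf d_x^T\mathbf d_s\ge-\kappa\|\mathbf r\|^2$, and so

$$\|\mathbf d_x\|^2+\|\mathbf d_s\|^2=\|\mathbf r\|^2-2\,\mathbf d_x^T\mathbf d_s\le(1+2\kappa)\|\mathbf r\|^2. \tag{7}$$

The case $\mathbf r=\mathbf 0$ shows that the square system (2) is nonsingular.

Now let $\mathbf v^2>\frac12\mathbf e$ and $\|\mathbf r\|^2\le5\tau^2$. By (6) and (7),

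$$\|\mathbf d_x\|^2+\|\mathbf d_s\|^2\le\frac{5\tau}{16}<\frac\tau3. \tag{8}$$

Since $\frac\tau3<\frac12<v_i^2$ for all $i$, the vectors $\mathbf v+\mathbf d_x$ and $\mathbf v+\mathbf d_s$ are positive. So are $\mathbf x^+=\frac{\mathbf x}{\mathbf v}(\mathbf v+\mathbf d_x)$ and $\mathbf s^+=\frac{\mathbf s}{\mathbf v}(\mathbf v+\mathbf d_s)$. Together with $\Delta\mathbf s=M\Delta\mathbf x$, this gives $(\mathbf x^+,\mathbf s^+)\in\mathcal F^+$. Finally,

$$\frac{\mathbf x^+\mathbf s^+}{\mu}=(\mathbf v+\mathbf d_x)(\mathbf v+\mathbf d_s)=\mathbf v^2+\mathbf v\mathbf r+\mathbf d_x\mathbf d_s,$$

and $\|\mathbf d_x\mathbf d_s\|\le\frac12\left(\|\mathbf d_x\|^2+\|\mathbf d_s\|^2\right)\le\frac\tau6$ by (8). ∎

### 4.2. The corrector and the predictor step

We analyse a main iteration by applying Lemma 4.1 twice. Write $\mathbf v^p=\sqrt{\mathbf x^p\mathbf s^p/\mu^p}$.

**Lemma 4.2.** *Let $(\mathbf x,\mathbf s)\in\mathcal N(\tau,\mu)$. Then both steps of Algorithm 3.1 are well defined and strictly feasible, and*

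$$\|(\mathbf v^p)^2-\mathbf e\|\le\tau,\qquad(\mathbf x^p,\mathbf s^p)\in\mathcal N(\tau,\mu^p).$$

**Proof.** *The corrector step.* We have $\|\mathbf p_\varphi\|^2\le4\tau^2$, so Lemma 4.1 applies with $\mathbf r=\mathbf p_\varphi$, and $(\mathbf x^c,\mathbf s^c)\in\mathcal F^+$. From (4),

$$\mathbf v^2+\mathbf v\mathbf p_\varphi-\mathbf e=\frac{(\mathbf v^2-\mathbf e)^2}{2\mathbf v^2-\mathbf e}=(2\mathbf e-\mathbf v^{-2})\,\mathbf p_\varphi^2. \tag{9}$$

This vector lies between $\mathbf 0$ and $2\mathbf p_\varphi^2$, so its norm is at most $2\|\mathbf p_\varphi\|^2\le8\tau^2\le\frac\tau2$. Therefore Lemma 4.1 yields

$$\|(\mathbf v^c)^2-\mathbf e\|\le\frac\tau2+\frac\tau6. \tag{10}$$

In particular, $\frac{15}{16}\mathbf e\le(\mathbf v^c)^2\le\frac{17}{16}\mathbf e$.

*The predictor step.* By linearity, this is the full step from $(\mathbf x^c,\mathbf s^c,\mu)$ with right-hand side $\mathbf r=-\frac\theta2\mathbf v^c$. Here

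$$\|\mathbf r\|^2\le\frac{4\tau^2}{n}\cdot\frac{17n}{16}\le5\tau^2,\qquad(\mathbf v^c)^2+\mathbf v^c\mathbf r=\left(1-\tfrac\theta2\right)(\mathbf v^c)^2.$$

Thus Lemma 4.1 applies again, and $(\mathbf x^p,\mathbf s^p)\in\mathcal F^+$. Dividing its estimate by $1-\frac\theta2\ge\frac12$, we get

$$\|(\mathbf v^p)^2-(\mathbf v^c)^2\|\le\frac\tau3. \tag{11}$$

*The new point.* By (10) and (11),

$$\|(\mathbf v^p)^2-\mathbf e\|\le\frac\tau2+\frac\tau6+\frac\tau3=\tau.$$

Every component $t$ of $\mathbf v^p$ therefore satisfies $\frac{15}{16}\le t^2\le\frac{17}{16}$. Hence $t^2>\frac12$ and $0<\frac{t}{2t^2-1}\le\frac{17/16}{7/8}<2$. By (4), it follows that $\delta(\mathbf x^p,\mathbf s^p,\mu^p)\le\|\mathbf e-(\mathbf v^p)^2\|\le\tau$. ∎

### 4.3. Complexity bound

**Theorem 4.3.** *Let $M$ be a $P_*(\kappa)$-matrix, let $\tau$ and $\theta$ satisfy (6), and let $(\mathbf x^0,\mathbf s^0)\in\mathcal N(\tau,\mu^0)$, where $n\mu^0=(\mathbf x^0)^T\mathbf s^0$. Then Algorithm 3.1 is well defined and returns $(\mathbf x,\mathbf s)\in\mathcal F^+$ with $\mathbf x^T\mathbf s\le\epsilon$. It performs no iteration if $\epsilon\ge n\mu^0$, and otherwise at most*

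$$\left\lceil\frac2\theta\log\frac{17n\mu^0}{16\epsilon}\right\rceil \tag{12}$$

*iterations. In particular, for the values (5), the number of iterations is*

$$O\left((1+4\kappa)\sqrt n\,\log\frac{3n\mu^0}{4\epsilon}\right) \tag{13}$$

*for $\epsilon\le c\,n\mu^0$, where $c\in\left(0,\frac34\right)$ is arbitrary and the implied constant depends only on $c$.*

**Proof.** Let $(\mathbf x^k,\mathbf s^k,\mu^k)$ be the iterate after $k$ iterations, so that $\mu^k=(1-\frac\theta2)^k\mu^0$. By induction, Lemma 4.2 applies to every iteration. For $k\ge1$ it gives $\mathbf x^k\mathbf s^k\le(1+\tau)\mu^k\mathbf e$, and hence

$$(\mathbf x^k)^T\mathbf s^k\le\frac{17}{16}\,n\mu^0\exp\left(-\frac{k\theta}2\right).$$

The right-hand side is at most $\epsilon$ once $k$ reaches (12).

For the values (5), the number (12) is at most $1+8(1+4\kappa)\sqrt n\left(L+\log\frac{17}{12}\right)$, where $L=\log\frac{3n\mu^0}{4\epsilon}\ge\log\frac3{4c}>0$. This proves (13). ∎

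**Remark 4.4.** Bound (13) is Theorem 4.12 of [4], where the range of $\epsilon$ is left implicit. The condition $c<\frac34$ cannot be dropped. As $\epsilon$ increases to $\frac34n\mu^0$, the logarithm in (13) tends to zero, while at least one iteration is still needed. Bound (12) covers these values of $\epsilon$ as well.

The constant $\frac34$ comes from the explicit count $1+\left\lceil\frac2\theta\log\frac{3n\mu^0}{4\epsilon}\right\rceil$ in [4, Lemma 4.11], which can be too small as printed. Take $M=0$, $\mathbf q=\mathbf x^0=\mathbf s^0=\mathbf e$ and $\epsilon=\frac34n$. The count equals $1$, but the gap after one iteration is $(1-\frac\theta2)n\ge\frac78n$. The cause is a factor $2$ lost in the last display of the proof of [4, Lemma 4.10]. Restoring it replaces $\frac34$ by $\frac32$, and the corrected count follows from (12). The order of the bound is unaffected.

## 5. Conclusions and further research

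We proved the complexity theorem of [4] by applying one Newton step estimate twice and adding three error terms. The proof uses only (6). It therefore also admits $\tau=\frac1{16(1+2\kappa)}$ and $\theta=\frac1{4(1+2\kappa)\sqrt n}$, which for $\kappa>0$ give a larger neighbourhood and a longer predictor step than (5).

The function $\varphi$ entered only through the bound on (9) and the scalar inequality at the end of Lemma 4.2. A natural question is whether the weighted norms of [12] can be combined with such pointwise estimates, so that a PC IPA with this direction and a larger $\theta$ attains a better dependence on $\kappa$.
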